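# The Worst-Case Information Gain Exponent of Composite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

How hard can a contextual bandit problem be if its payoff is regular in the action for every context, and regular in the context for every action? Does it matter how the two are coupled? Krause and Ong bounded the information gain, and hence the regret, for sums of kernels and for products with a finite-rank factor. We treat every kernel on a product of $r$ sets whose restrictions to coordinate lines are dominated by given kernels. Suppose the $i$-th of these has information gain $O(T^{\rho_i/(1+\rho_i)})$. We show that the worst-case exponent of the joint kernel is $\rho_*/(1+\rho_*)$, where $\rho_*$ is obtained by adding the $\rho_i$ in increasing order until the sum reaches 1, and then multiplying by $1+\rho_i$ for each remaining factor. Thus the additivity of dimensions familiar from Matérn kernels is the worst case up to information gain $\sqrt T$. Beyond that point, the effective dimension can grow exponentially in $r$. For Gaussian process priors on finite domains of polynomial size, we also determine the worst-case contextual regret over this class up to logarithmic factors.

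## 1 Introduction

Consider a payoff that depends on an action and on several kinds of context, such as a user, a location and a time. We may know well how it varies when one argument changes, and much less about how the arguments interact. Regret bounds for Gaussian process (GP) bandits, however, depend on the information gain of the *joint* kernel.

Krause and Ong [1] addressed this with two composition rules. Up to logarithmic terms, the information gain is subadditive for sums of kernels, and grows at most $d$-fold under a product with a kernel of rank $d$. Both rules use the algebraic form of the joint kernel. We ask how far such rules extend when nothing is assumed about that form.

The Matérn family suggests an answer. With smoothness $\nu$ in dimension $d$, the information gain has order $T^{\rho/(1+\rho)}$ with $\rho=d/(2\nu)$ [3]. Restricting the kernel to a group of coordinates preserves $\nu$, so $\rho$ is additive over groups. One might expect that no coupling is worse. We show that this is true below a threshold and false above it, and we find the exact exponent in both regimes.

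Our main contributions are

- an information gain bound for every kernel dominated along coordinate lines by kernels of polynomial information gain (Theorem 1);
- a construction attaining its exponent, for any number of factors and any exponents of the factors (Theorem 2);
- upper and lower bounds, matching up to logarithms, on the worst-case Bayesian contextual regret over this class on finite domains of polynomial size (Theorem 3);
- for two factors with equal exponents, an extremal Gaussian field whose rows and columns all have exactly the same law (Theorem 4).

## 2 Modeling Payoffs with Composite Kernels

We use the model of [1]. In round $t$, the learner sees a context $z_t\in Z$, picks an action $s_t\in S$, and observes $f(s_t,z_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. The payoff $f$ is drawn from $GP(0,k)$ for a known kernel $k$ on $X=S\times Z$. The context sequence is independent of $f$ and of the noise. The contextual regret is
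$$R_T=\sum_{t\le T}\Big(\sup_{s}f(s,z_t)-f(s_t,z_t)\Big).$$
The maximum information gain [2] is
$$\gamma(T;k)=\sup_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_t,x_{t'})]_{t,t'\le T}\big),$$
where points may repeat.

Let $X=X_1\times\dots\times X_r$ with $r\ge2$. Some of the factors form $S$ and the others form $Z$, and both groups are nonempty. A *line in direction $i$* is a copy of $X_i$ obtained by fixing all other coordinates. We write $k\preceq k'$ if $k'-k$ is positive semidefinite.

**Definition.** A kernel $k$ on $X$ is a *composite* of kernels $k_1,\dots,k_r$ on $X_1,\dots,X_r$ if, for every $i$, its restriction to every line in direction $i$ is $\preceq k_i$.

Equivalently, no linear combination of payoffs along such a line has larger variance than it would under $GP(0,k_i)$. We assume that
$$k_i(x,x)\le1,\qquad \gamma(T;k_i)\le A\,T^{a_i}\ \ \text{for all }T\ge1,\qquad a_i=\frac{\rho_i}{1+\rho_i},\tag{1}$$
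and number the factors so that $0<\rho_1\le\dots\le\rho_r<\infty$. We call $\rho_i$ the *index* of $k_i$. It plays the role of a dimension.

Constants in $O$, $\Omega$, $\lesssim$ and $\asymp$ depend only on $r$, the indices, $A$ and $\sigma$. The notation $\tilde O$ also hides powers of $\log T$. We write $[N]=\{1,\dots,N\}$, and $e_w$ for standard basis vectors.

## 3 The Composition Law

Let $q$ be the first integer with $\rho_1+\dots+\rho_q\ge1$, and let $q=r$ if there is none. Define
$$\rho_*=(\rho_1+\dots+\rho_q)\prod_{i>q}(1+\rho_i),\qquad a_*=\frac{\rho_*}{1+\rho_*}.\tag{2}$$
We call the indices *critical* if $q<r$ and $\rho_1+\dots+\rho_q=1$.

**Theorem 1** *Let $k$ be any composite of kernels satisfying (1). If the indices are not critical, then $\gamma(T;k)=O(T^{a_*})$. If they are critical, then $\gamma(T;k)=O\big((T\log^2T)^{a_*}\big)$.*

The sets $X_i$ are arbitrary, and nothing is assumed about stationarity, continuity or eigenfunctions. The exponent cannot be lowered for any choice of indices.

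**Theorem 2** *For all $r\ge2$ and $0<\rho_1\le\dots\le\rho_r$, there are countable sets $X_i$, kernels $k_i$ satisfying (1) for some $A$, and a composite $k$ of them with $\gamma(T;k)=\Omega(T^{a_*})$.*

The proofs are in Appendices A and B. For one action kernel and one context kernel, the law reads
$$\rho_*=\begin{cases}\rho_1+\rho_2,&\rho_1\le1,\\ \rho_1+\rho_1\rho_2,&\rho_1\ge1.\end{cases}$$
For example, if both have information gain $O(T^{2/3})$, additivity predicts $T^{4/5}$, whereas the true worst case is $T^{6/7}$.

The threshold arises as follows. We reconstruct $f$ in one variable from $m$ of its slices, and the approximation errors of these slices may reinforce one another. The resulting loss is controlled by a sum of singular values of the slices. For index below 1 this sum converges and the loss disappears. For index above 1 it diverges, and Theorem 2 shows that the loss occurs.

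## 4 Bounds on the Contextual Regret

The CGP-UCB algorithm of [1] maximizes, over actions in the current context, the posterior mean plus $\beta_t^{1/2}$ posterior standard deviations. For finite $X$ and $\beta_t=2\log(|X|t^2\pi^2/6\delta)$, Theorem 1 of [1] gives
$$R_T\le\sqrt{8T\beta_T\,\gamma(T;k)/\log(1+\sigma^{-2})}+2\quad\text{with probability at least }1-\delta.\tag{3}$$
Large information gain does not by itself force large contextual regret, because the information may be irrelevant to the choice of action. For our construction it does.

**Theorem 3** *Fix the indices and any division of the factors into action and context.*

1. *If $|X|\le T^r$ and $k$ is a composite of kernels satisfying (1), then CGP-UCB with $\delta=1/T$ has $\mathbb E R_T=\tilde O(T^{(1+a_*)/2})$.*
2. *There is a constant $A$ such that, for every large $T$, some instance of this kind with i.i.d. contexts forces every algorithm to have*
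$$\mathbb E R_T=\Omega\big(T^{(1+a_*)/2}/\sqrt{\log T}\big).$$

The proof is in Appendix C. Since $a_*<1$, the regret in part 1 is sublinear however the factors are coupled. By part 2, no algorithm has a better exponent over the whole class.

## 5 Applications of the Composition Law

### 5.1 Examples of Composites

The product $k_S\otimes k_Z$ is a composite of $k_S$ and $k_Z$. The additive kernel $(k_S\oplus k_Z)/2$ is a composite of $(k_S+1)/2$ and $(k_Z+1)/2$, which have the same indices as $k_S$ and $k_Z$. Convex combinations of composites are composites.

Every stationary kernel on a product of Euclidean spaces is a composite of its restrictions to the factors. This covers non-separable space-time covariances such as those of [4], to which the rules of [1] do not apply. It also covers the isotropic Matérn kernel. On a cube, that kernel attains the exponent of Theorem 1 whenever $\rho_*=\sum_i\rho_i$, by the rate in [3].

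### 5.2 Many Kinds of Context

Suppose all factors have index $\rho$, and $r\ge q=\lceil1/\rho\rceil$. Then
$$\rho_*=q\rho\,(1+\rho)^{r-q}.$$
This is exponential in $r$, however small $\rho$ is. The worst-case average regret decays as $T^{-1/(2+2\rho_*)}$ up to logarithms, so its exponent is exponentially small in $r$.

For $\rho=1/5$, the index of a one-dimensional Matérn kernel with $\nu=5/2$, we obtain:

| Number of factors $r$ | 2 | 5 | 10 | 20 |
|---|---|---|---|---|
| Additive index $r\rho$ | 0.4 | 1 | 2 | 4 |
| Worst-case index $\rho_*$ | 0.4 | 1 | 2.49 | 15.4 |

### 5.3 A Field with Identically Distributed Rows and Columns

Additivity can fail even when the restrictions to lines are prescribed exactly.

**Theorem 4** *Let $r=2$ and $\rho_1=\rho_2=\rho$. There are a kernel $k_1=k_2$ satisfying (1) for some $A$, and a kernel $k$ whose restriction to every line equals $k_1$, such that $\gamma(T;k)=\Omega(T^{a_*})$.*

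The main step is short. Take unit vectors $u_1,\dots,u_N$ whose Gram matrix $G$ satisfies $G(s,z)^2\le\eta$ for $s\ne z$. On $[N]^2$, define the feature map
$$\Psi(s,z)=G(s,z)\big(e_z+\mathbf 1_{s\ne z}\,e_s\big)\ \oplus\ \frac{u_s\otimes u_z-u_z\otimes u_s}{\sqrt2}\ \oplus\ \sqrt{\eta-\mathbf 1_{s\ne z}G(s,z)^2}\;e_{(s,z)}.\tag{4}$$
The three summands contribute to $\langle\Psi(s,z),\Psi(s',z)\rangle$ the amounts
$$G(s,z)G(s',z)+\mathbf 1_{s=s'\ne z}G(s,z)^2,\qquad G(s,s')-G(s,z)G(s',z),\qquad \eta\mathbf 1_{s=s'}-\mathbf 1_{s=s'\ne z}G(s,z)^2.$$
Hence every column has covariance $G+\eta I$, and by symmetry so does every row. Yet the $N$ vectors $\Psi(w,w)$ are orthogonal and have norm at least 1.

We may take $\operatorname{rank}G=O(n)$ and $\eta=O(1/n)$, with $N$ any fixed power of $n$. Each line then carries $O(n)$ degrees of freedom plus faint noise, while the diagonal carries $N$ independent values of variance at least 1. Appendix B completes the proof.

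## 6 Related Work

The closest results are Theorems 2 and 3 of Krause and Ong [1]. Later work bounds the information gain of additive models with many components, possibly overlapping [5, 6]. Spectra of tensor products are studied in [7]. Each of these results assumes a specific form for the joint kernel.

General information gain bounds were derived from Mercer eigenvalues, assuming bounded eigenfunctions, in [8]. Janz, Akhavan and Tsybakov [3] derive them from uniform low-rank approximations and obtain sharp rates for the standard stationary families. These methods need a spectrum or an approximation on the joint domain, whereas we assume information only along lines. We know of no earlier sharp bound under this assumption.

Ma and Scarlett [9] prove an $\Omega(\sqrt{T\gamma_T/\log T})$ minimax bound for non-constant continuous kernels on compact domains. It concerns context-free optimization over an RKHS ball. Theorem 3 concerns contextual regret under the GP prior and needs a separate argument.

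In Euclidean spaces, uniform Hölder regularity in each variable implies joint Hölder regularity (see, e.g., [10]). On general sets, projecting onto an $m$-dimensional space can cost a factor $\sqrt m$ in the uniform norm. Krieg, Pozharska, Ullrich and Ullrich [11] attain this factor with $2m$ samples, and our Lemma 1.2 is a kernel analogue of their discretization theorem. Its proof is the maximum-variance argument of [2, 12], with a vanishing regularizer as in [13].

Our nearly orthogonal vectors combine DeVore's polynomial construction [14] with Hadamard signs, as in Wocjan and Beth [15]. Sums of products of differences go back to Smolyak [16] and to Gordon's blending interpolation [17]. The new ingredients are the singular value estimate in Lemma 1.3, the choice of levels in Lemmas 2.3 and 2.4, and the field (4).

## 7 Conclusions

We have determined the best information gain exponent that follows from the exponents of the factors alone, together with the corresponding Bayesian contextual regret exponent on finite domains. Indices add until the information gain reaches $\sqrt T$, and compound afterwards.

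These are worst-case statements over all kernels satisfying (1). A particular tuple of kernels may admit only milder composites, and our extremal kernels in the multiplicative regime are purpose-built. We leave open whether the logarithm in the critical case is needed, and whether Theorem 4 extends to unequal indices or to more factors.

## A Upper Bounds for Composite Kernels

For a kernel $k$ with feature map $\phi$, let $\lambda_j(k)$ be the supremum of the $j$-th largest eigenvalue of
$$\Sigma=\sum_t\omega_t\,\phi(x_t)\phi(x_t)^*$$
over finite designs $(x_t)$ with probability weights $(\omega_t)$. The nonzero eigenvalues of $\Sigma$ are those of the weighted Gram matrix, so $k\preceq k'$ implies $\lambda_j(k)\le\lambda_j(k')$. All kernels in this section have $k(x,x)\le1$.

We use two elementary facts. First, for $0<a<1$ and $M>0$,
$$\sum_{j\ge1}\log(1+Mj^{-1/a})\le\int_0^\infty\log(1+Mu^{-1/a})\,du=C_aM^a.\tag{5}$$

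Second, fix $\eta>0$ and put $V_t=\eta I+\sum_{l\le t}\phi(x_l)\phi(x_l)^*$ and $v_t(x)=\phi(x)^*V_t^{-1}\phi(x)$. Choose the points greedily, so that $v_{t-1}(x_t)\ge\frac12\sup v_{t-1}$, and let $K_m$ be the Gram matrix of the first $m$. Since $v_t$ decreases in $t$,
$$m\log\big(1+\tfrac12\sup v_m\big)\le\sum_{t\le m}\log\big(1+v_{t-1}(x_t)\big)=\log\det(I+K_m/\eta).\tag{6}$$

**Lemma 1.1** *Let $0<a<1$. If $\gamma(T;k)\lesssim T^a$, then $\lambda_j(k)\lesssim j^{-1/a}$. Conversely, if $\lambda_j(k)\lesssim L(j)^2j^{-1/a}$ with $L$ positive and nondecreasing, then $\gamma(T;k)\lesssim(TL(T)^2)^a$.*

**Proof** Apply (6) with $\eta=\sigma^2$ and $m=T$. As $v_T\le\sigma^{-2}$, we get $\sup v_T\lesssim\gamma(T;k)/T$. For any weighted design $\Sigma$,
$$\log\det(I+T\Sigma/\sigma^2)\le\log\det\big((V_T+T\Sigma)/\sigma^2\big)\le2\gamma(T;k)+T\operatorname{tr}(V_T^{-1}\Sigma)\lesssim T^a.$$
Thus $j\log(1+T\lambda_j(k)/\sigma^2)\lesssim T^a$, and we take $T=\lceil j^{1/a}\rceil$. The converse follows from $2\gamma(T;k)\le\sum_{j\le T}\log(1+T\lambda_j(k)/\sigma^2)$ and (5). ∎

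**Lemma 1.2** *Suppose $\lambda_j(k)\lesssim j^{-1-1/\rho}$. For every $m\ge1$ there are points $\bar x_1,\dots,\bar x_m$ and coefficient vectors $c(x)\in\mathbb R^m$ such that, for all $x$,*
$$\|c(x)\|_2^2\lesssim1,\qquad\Big\|\phi(x)-\sum_{l\le m}c_l(x)\phi(\bar x_l)\Big\|^2\lesssim m^{-1/\rho}.$$

**Proof** Take the greedy points for $\eta=m^{-1/\rho}$. The $j$-th eigenvalue of $K_m/\eta$ is $O((m/j)^{1+1/\rho})$. By (5), the right side of (6) is $O(m)$, so $\sup v_m\lesssim1$. Let $c(x)$ be the minimizer in the ridge regression identity
$$\min_c\Big\{\Big\|\phi(x)-\sum_lc_l\phi(\bar x_l)\Big\|^2+\eta\|c\|_2^2\Big\}=\eta\,v_m(x).$$
Both bounds follow. ∎

The next lemma adds one factor. It does not require the slices $U\times\{v\}$ to share a dominating kernel, and this allows it to be iterated.

**Lemma 1.3** *Let $k$ be a kernel on $U\times V$, let $\xi,\rho>0$, and let $L(j)$ be $1$ or $\log(2j)$. Suppose that*

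- *the restrictions of $k$ to the sets $U\times\{v\}$ satisfy $\lambda_j\lesssim L(j)^2j^{-1-1/\xi}$, uniformly in $v$;*
- *the restrictions to the sets $\{u\}\times V$ are all $\preceq k_V$, where $\lambda_j(k_V)\lesssim j^{-1-1/\rho}$.*

*Put $\xi'=\xi+\rho\max(1,\xi)$. Then $\lambda_j(k)\lesssim L(j)^2j^{-1-1/\xi'}$, with an additional factor $\log^2(2j)$ if $\xi=1$.*

**Proof** Let $\Phi$ be a feature map of $k$, and fix a design $(u_t,v_t)$ with weights $\omega_t$. We must bound the singular values $s_j(M)$ of the operator $M$ with columns $\sqrt{\omega_t}\,\Phi(u_t,v_t)$.

Fix integers $m,n\ge1$ and put $N=mn$. Take nodes $\bar v_l$ and coefficients $c_l$ from Lemma 1.2 for $k_V$. Let $M_l$ have columns $\sqrt{\omega_t}\,c_l(v_t)\Phi(u_t,\bar v_l)$, and put $E=M-\sum_{l\le m}M_l$. Domination on each set $\{u_t\}\times V$ gives
$$\|E\|_{\rm HS}\lesssim m^{-1/(2\rho)}.$$

Each $M_l$ is a weighted design inside $U\times\{\bar v_l\}$, of total weight $W_l=\sum_t\omega_tc_l(v_t)^2$. Since $\sum_lW_l\lesssim1$, we have
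$$s_j(M_l)\lesssim\sqrt{W_l}\,L(j)\,j^{-\frac12-\frac1{2\xi}},\qquad\sum_l\sqrt{W_l}\lesssim\sqrt m.$$
Split the singular value decomposition of each $M_l$ into the ranges $j\le n$, $n<j\le N$ and $j>N$. Summing over $l$ gives $M=F_1+F_2+F_3+E$, where $\operatorname{rank}F_1\le N$ and
$$\|F_2\|_{\rm tr}\lesssim L(N)\sqrt m\sum_{n<j\le N}j^{-\frac12-\frac1{2\xi}},\qquad\|F_3\|_{\rm op}\lesssim L(N)\sqrt m\,N^{-\frac12-\frac1{2\xi}}.$$
By Weyl's inequalities, $s_{3N}(M)\le\|F_2\|_{\rm tr}/N+\|F_3\|_{\rm op}+\|E\|_{\rm HS}/\sqrt N$. Therefore
$$\frac{\sqrt N\,s_{3N}(M)}{L(N)}\lesssim\frac1{\sqrt n}\sum_{n<j\le N}j^{-\frac12-\frac1{2\xi}}+\sqrt m\,N^{-\frac1{2\xi}}+m^{-\frac1{2\rho}}.\tag{7}$$

For $p\ge1$, choose $m=\lceil p^\rho\rceil$ and $n=\lceil p^{\xi'-\rho}\rceil$. Then $N\asymp p^{\xi'}$, and the last term of (7) is at most $p^{-1/2}$. The first two terms are bounded as follows.

- If $\xi<1$, both are $O(n^{-1/(2\xi)})=O(p^{-1/2})$.
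- If $\xi>1$, both are $O(\sqrt m\,N^{-1/(2\xi)})=O(p^{\rho/2-(1+\rho)/2})=O(p^{-1/2})$.
- If $\xi=1$, both are $O(n^{-1/2}\log 2N)=O(p^{-1/2}\log 2N)$.

Thus $\lambda_{3N}(k)\lesssim L(N)^2/(Np)\asymp L(N)^2N^{-1-1/\xi'}$, with the additional factor if $\xi=1$. For $p=1,2,4,\dots$, consecutive values of $N$ have bounded ratio. Since $\lambda_j(k)$ is nonincreasing and at most 1, the bound extends to all $j$. ∎

**Proof** [of Theorem 1] Put $\xi_1=\rho_1$ and $\xi_i=\xi_{i-1}+\rho_i\max(1,\xi_{i-1})$, so that $\xi_r=\rho_*$. We show by induction that the restrictions of $k$ obtained by fixing $x_{i+1},\dots,x_r$ satisfy $\lambda_j\lesssim j^{-1-1/\xi_i}$, uniformly in the fixed coordinates.

For $i=1$ this follows from domination and Lemma 1.1. The inductive step is Lemma 1.3 with $U=X_1\times\dots\times X_{i-1}$ and $k_V=k_i$. A step with $\xi=1$ occurs only for critical indices, and then exactly once. From that step on, the bound carries a factor $\log^2(2j)$. The converse part of Lemma 1.1 finishes the proof. ∎

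## B Extremal Composite Kernels

We first construct the kernels used on the factors.

**Lemma 2.1** *Let $n>1$ be real, and let $h,N$ be positive integers with $N\le n^h$. There is a positive semidefinite $N\times N$ matrix $G$ with unit diagonal such that*
$$\operatorname{rank}G\le4n,\qquad|G(w,w')|\le2h/\sqrt n\quad(w\ne w'),\qquad\|G\|_{\rm op}\le1+N/n.$$

**Proof** Let $b$ be a power of two with $\sqrt n\le b<2\sqrt n$. Let $H$ be a $b\times b$ Hadamard matrix indexed by the field $\mathbb F_b$. For a polynomial $Q$ over $\mathbb F_b$ of degree at most $2h$ with zero constant term, and for $c,d\in\mathbb F_b$, define a vector in $\mathbb R^{\mathbb F_b\times\mathbb F_b}$ by
$$u_{Q,c,d}(x,y)=b^{-1/2}H(d,x)\,\mathbf 1\{y=Q(x)+c\}.$$
For fixed $Q$, these vectors form an orthonormal basis. For $Q\ne Q'$, two supports share at most $2h$ points, so the inner product is at most $2h/b$ in absolute value. There are $b^{2h}\ge N$ such polynomials. Let $G$ be the Gram matrix of $N$ vectors taken from $\lceil N/b^2\rceil$ of the bases. Its norm is at most the number of bases used. ∎

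**Lemma 2.2** *Let $k=\sum_nk^{[n]}$, where $n\ge1$ runs through a fixed finite number of geometric sequences with ratios greater than 1. Suppose $k^{[n]}$ has rank at most $4n$ and diagonal $O(n^{-1/\rho})$. Then $\gamma(T;k)\lesssim T^a$, where $a=\rho/(1+\rho)$.*

**Proof** By concavity of the logarithm, and since $\log(1+x)\lesssim\min(x^{a/2},x)$,
$$\gamma(T;k^{[n]})\le2n\log\big(1+O(Tn^{-1/a})\big)\lesssim T^a\min\big\{(n/T^a)^{1/2},\,(n/T^a)^{-1/\rho}\big\}.$$
These bounds sum to $O(T^a)$ along each sequence. We conclude with the inequality $\log\det(I+K+K')\le\log\det(I+K)+\log\det(I+K')$ for $K,K'\succeq0$, as used in [1]. ∎

We next choose the ranks. Put $P_J=\prod_{j\in J}(1+\rho_j)$ and $\tau=\prod_{i>q}(1+\rho_i)\ge1$. For an ordering $\pi$ of $[r]$, let $\pi_{<i}$ be the set of elements preceding $i$, and define
$$\alpha_i^\pi=\rho_i\min(P_{\pi_{<i}},\tau).$$
Thus $\rho_1\le\alpha_i^\pi\le\rho_i\tau$.

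**Lemma 2.3** *For every ordering $\pi$ and every initial segment $J$ of it,*
$$\text{(a)}\quad1+\sum_{j\in J}\alpha_j^\pi\ge\min(P_J,\tau),\qquad\qquad\text{(b)}\quad1+\sum_{j\le r}\alpha_j^\pi\ge\rho_*+\tau.$$

**Proof** Let $J_0=\{i:P_{\pi_{<i}}<\tau\}$, which is an initial segment. If $J\subseteq J_0$, the left side of (a) telescopes to $P_J$. Otherwise it is at least $P_{J_0}\ge\tau$. This proves (a).

The left side of (b) equals $P_{J_0}+\tau\sum_{i\notin J_0}\rho_i$. Put $B=J_0\cap[q]$ and $D=\{i>q\}\setminus J_0$, so that $P_{J_0}=\tau P_B/P_D$. After division by $\tau$, claim (b) becomes
$$\sum_{B}\rho_i\le\sum_{D}\rho_i+P_B/P_D-1.$$
Let $u_i=\log(1+\rho_i)$, $d=\sum_Bu_i-\sum_Du_i$ and $\varphi(u)=e^u-1-u\ge0$. The claim is then
$$\sum_B\varphi(u_i)\le\sum_D\varphi(u_i)+\varphi(d).$$
We use a majorization argument. Since $\varphi(u_+)=\int_0^\infty(u-y)_+e^y\,dy$ and $\varphi(d_+)\le\varphi(d)$, it suffices to show for each $y\ge0$ that
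$$\sum_B(u_i-y)_+\le\sum_D(u_i-y)_++(d-y)_+.$$
If at most $|D|$ terms on the left are positive, this holds term by term, because $u_i\le u_j$ for $i\in B$ and $j\in D$. Otherwise the left side is at most
$$\sum_Bu_i-(|D|+1)y=\sum_D(u_i-y)+(d-y),$$
which is at most the right side. ∎

The main lemma gives a composite that is close to white noise on the diagonal of $[N]^r$ and close to zero elsewhere. Put $\mathbf e(x)=e_w$ if $x=(w,\dots,w)$, and $\mathbf e(x)=0$ if $x$ is off the diagonal. Let $\Lambda_i=\{\alpha_i^\pi:\pi\text{ an ordering}\}$.

**Lemma 2.4** *There is a constant $C$ with the following property. Let $p\ge r!$ and $1\le N\le p^{\rho_*}$. For $\ell\in\Lambda_i$, let $G^\ell$ be the matrix of Lemma 2.1 with $n=p^\ell$ and $h=\lceil\rho_*/\rho_1\rceil$, and put*
$$k_i^{(p)}=\sum_{\ell\in\Lambda_i}p^{-\ell/\rho_i}G^\ell.$$
*Then there is a map $g:[N]^r\to\mathbb R^N$ such that*

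1. *$k^{(p)}(x,x')=\langle g(x),g(x')\rangle/(Cp)$ is a composite of $k_1^{(p)},\dots,k_r^{(p)}$;*
2. *$\|g(x)-\mathbf e(x)\|^2\le\theta:=C\,(Np^{-\rho_*}+p^{-\rho_1})$ for all $x$.*

Note that $k_i^{(p)}$ has diagonal at most $r!/p\le1$, and that its summands have the form required in Lemma 2.2.

**Proof** Put $G^\infty=I$ and $\Delta_i^\infty=I$. For $\ell\in\Lambda_i$, put $\Delta_i^\ell=G^\ell-G^{\ell^+}$, where $\ell^+$ is the successor of $\ell$ in $\Lambda_i\cup\{\infty\}$. For finite $\ell$, the matrix $\Delta_i^\ell$ has zero diagonal and entries $O(p^{-\ell/2})$. Moreover, $\sum_{\ell'\ge\ell}\Delta_i^{\ell'}=G^\ell$.

Let $\mathcal V$ be the set of $\alpha\in\prod_i(\Lambda_i\cup\{\infty\})$ such that $\alpha\ge\alpha^\pi$ coordinatewise for some $\pi$. Its size is bounded in terms of $r$. Define the coordinates of $g$ by
$$g_w(x)=\sum_{\alpha\in\mathcal V}\ \prod_{i\le r}\Delta_i^{\alpha_i}(w,x_i).$$

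*Property 2.* A term can be nonzero only if $\alpha_i=\infty$ exactly for those $i$ with $x_i=w$. There are three cases.

- If all $x_i$ equal $w$, then $g_w(x)=1$.
- If some but not all equal $w$, then $g_w(x)^2\lesssim p^{-\rho_1}$. For a given $x$, there are at most $r$ such $w$.
- If none equals $w$, every nonzero term has $\alpha$ finite. Lemma 2.3(b) gives $\sum_i\alpha_i\ge\rho_*+\tau-1\ge\rho_*$, so $g_w(x)^2\lesssim p^{-\rho_*}$.

Summing over $w$ gives property 2.

*Property 1.* Fix a direction $i$ and the coordinates $x_j$ for $j\ne i$. Group the terms of $g$ according to $(\alpha_j)_{j\ne i}$. In a nonempty group, $\alpha_i$ ranges over all levels that are at least
$$\ell=\min\{\alpha_i^\pi:\ \alpha_j^\pi\le\alpha_j\text{ for all }j\ne i\}.\tag{8}$$
Let $\pi$ attain this minimum. The group sums to $b_wG^\ell(w,x_i)$, where $b_w=\prod_{j\ne i}\Delta_j^{\alpha_j}(w,x_j)$. Its Gram matrix along the line is
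$$G^\ell\operatorname{diag}(b_w^2)\,G^\ell\preceq\mu\,G^\ell,\qquad\mu=\min\Big\{\sum_wb_w^2,\ \|G^\ell\|_{\rm op}\max_wb_w^2\Big\}.$$
Here we have bounded the norm of $(G^\ell)^{1/2}\operatorname{diag}(b_w^2)(G^\ell)^{1/2}$ by its trace and by the product of the norms. The number of groups is bounded, so by Cauchy–Schwarz it suffices to prove
$$\mu/p\lesssim p^{-\ell/\rho_i}.\tag{9}$$

Let $J=\{j\ne i:\alpha_j<\infty\}$ and $\beta=\sum_{j\in J}\alpha_j$, so that $b_w^2\lesssim p^{-\beta}$. Let $\pi'$ list $J$ in the order induced by $\pi$, then $i$, then the remaining elements. Each $j\in J$ can only lose predecessors, so $\alpha_j^{\pi'}\le\alpha_j^\pi\le\alpha_j$. The other $j\ne i$ have $\alpha_j=\infty$. Hence $\pi'$ is admissible in (8), and Lemma 2.3(a) gives
$$\ell/\rho_i\le\min(P_J,\tau)\le1+\sum_{j\in J}\alpha_j^{\pi'}\le1+\beta.\tag{10}$$

Suppose $\alpha_j=\infty$ for some $j\ne i$. Then $b_w=0$ unless $w=x_j$, so $\mu/p\lesssim p^{-1-\beta}$, and (10) gives (9).

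Otherwise $J=[r]\setminus\{i\}$, and the norm bound of Lemma 2.1 gives
$$\mu/p\lesssim p^{-1-\beta}+p^{\rho_*-1-\beta-\ell}.$$
The first term is handled by (10). For the second, Lemma 2.3(b) gives $1+\beta+\ell\ge\rho_*+\tau$. It is therefore at most $p^{-\tau}\le p^{-\ell/\rho_i}$. ∎

**Proof** [of Theorem 2] Let $p$ run through the sufficiently large powers of two, and put $N_p=\lfloor\kappa p^{\rho_*}\rfloor$. Choose the constant $\kappa>0$ so small that $\theta\le1/8$ in Lemma 2.4.

Let each $X_i$ be the disjoint union of the sets $[N_p]$, and let $k_i$ be block diagonal with blocks $k_i^{(p)}$. By Lemma 2.2, condition (1) holds. Let $k$ be block diagonal with blocks $k^{(p)}$ on the cubes $[N_p]^r$, and zero elsewhere. A line meets at most one cube, so $k$ is a composite of the $k_i$.

Fix $p$, write $N=N_p$, and let $M$ have columns $g(w,\dots,w)$ for $w\in[N]$. Since $\|M-I\|_{\rm HS}^2\le N/8$, at most $N/2$ singular values of $M-I$ exceed $1/2$. Hence at least $N/2$ singular values of $M$ are at least $1/2$. Querying each diagonal point $p$ times gives
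$$\gamma(Np;k)\ge\frac N4\log\Big(1+\frac1{4C\sigma^2}\Big).$$
For large $T$, the largest $p$ with $N_p\,p\le T$ has $N_p\asymp T^{a_*}$. ∎

**Proof** [of Theorem 4] For each large power of two $p$, we build a field on a finite square $Y_p^2$. It will have the same covariance on all lines, and $\asymp p^{\rho_*}$ independent values of variance at least $1/p$.

If $\rho\le1$, take $|Y_p|=\lfloor p^\rho\rfloor$ and white noise of variance $1/p$.

If $\rho>1$, take $|Y_p|=N=\lfloor p^{\rho(1+\rho)}\rfloor$. Apply Lemma 2.1 with $n=p^\rho$ and $h=\lceil1+\rho\rceil$, and use the feature map $p^{-1/2}\Psi$ from (4) with $\eta=4h^2/n$. The covariance on each line is $G/p+(\eta/p)I$. The first summand has rank at most $4p^\rho$ and diagonal $p^{-1}$. The second has rank at most $p^{\rho(1+\rho)}$ and diagonal $O(p^{-1-\rho})$.

Now let $X_1=X_2=\prod_pY_p$, and let $f(s,z)=\sum_pf_p(s_p,z_p)$, where the $f_p$ are independent fields as above. Starting from a large enough $p$ makes the variance at most 1. All lines have the same covariance $k_1$, which satisfies (1) by Lemma 2.2.

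The covariance $k$ of $f$ dominates that of each summand. Querying each of the independent values of $f_p$ exactly $p$ times therefore gives information gain $\Omega(p^{\rho_*})$ from $O(p^{1+\rho_*})$ queries. ∎

## C Contextual Regret Bounds

**Proof** [of Theorem 3] For part 1, insert Theorem 1 into (3). Since $R_T\le2T\max_x|f(x)|$, the failure event contributes at most $(\delta\,\mathbb ER_T^2)^{1/2}\lesssim\sqrt{T\log(2|X|)}$ to the expectation.

For part 2, apply Lemma 2.4 with
$$p=(C'T\log T)^{1/(1+\rho_*)},\qquad N=\lfloor\kappa p^{\rho_*}/\log p\rfloor,$$
where we first choose $\kappa$ small and then $C'$ large. For large $T$ we have $2\le N\le T$. The kernels $k_i^{(p)}$ have boundedly many summands, so by the proof of Lemma 2.2 they satisfy (1) with $A$ independent of $T$.

Put $\varepsilon=(Cp)^{-1/2}$. A sample from $GP(0,k^{(p)})$ can be written as $f(x)=\varepsilon\langle g(x),\zeta\rangle$ with $\zeta\sim N(0,I_N)$. In round $t$, set every context coordinate to $w_t$, where the $w_t$ are independent and uniform on $[N]$.

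Let $f_0(x)=\varepsilon\langle\mathbf e(x),\zeta\rangle$. We have $\theta\log(2N^r)\lesssim\kappa+p^{-\rho_1}\log p$. For small $\kappa$ and large $T$, it follows that $\|g(x)\|\le2$ for all $x$, and the Gaussian maximal inequality gives
$$\mathbb E\max_x|f(x)-f_0(x)|\le\varepsilon\sqrt{2\theta\log(2N^r)}\le\varepsilon/20.\tag{11}$$

Fix any algorithm, possibly randomized, and let $x_l$ be its action-context pair in round $l$. Given the first $t-1$ rounds, $\zeta$ is Gaussian with some mean $\hat\zeta$ and with covariance
$$\Gamma=\Big(I+\frac{\varepsilon^2}{\sigma^2}\sum_{l<t}g(x_l)g(x_l)^\top\Big)^{-1}\succeq I-\frac{\varepsilon^2}{\sigma^2}\sum_{l<t}g(x_l)g(x_l)^\top.$$
Therefore
$$\mathbb E\|\hat\zeta\|^2=N-\mathbb E\operatorname{tr}\Gamma\le4T\varepsilon^2/\sigma^2\le N/100.$$
The last inequality holds for large $C'$, because $Np\gtrsim\kappa C'T$ when $T$ is large.

Under $f_0$, the action with all coordinates equal to $w_t$ pays $\varepsilon\zeta_{w_t}$, and every other action pays zero. The best action thus has expected payoff $\varepsilon\,\mathbb E(\zeta_{w_t})_+=\varepsilon/\sqrt{2\pi}$. Since $w_t$ is uniform and independent of $\zeta$ and the past, the algorithm's action satisfies
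$$\mathbb Ef_0(x_t)\le\varepsilon\,\mathbb E|\hat\zeta_{w_t}|\le\varepsilon\big(\mathbb E\|\hat\zeta\|^2/N\big)^{1/2}\le\varepsilon/10.$$
By (11), replacing $f_0$ with $f$ changes the expected regret of the round by at most $\varepsilon/10$. Each round therefore has expected regret at least $\varepsilon(1/\sqrt{2\pi}-1/5)\ge\varepsilon/6$. Summing over rounds,
$$\mathbb ER_T\ge T\varepsilon/6\gtrsim T\,(T\log T)^{-(1-a_*)/2}\ge T^{(1+a_*)/2}/\sqrt{\log T}.\qquad∎$$
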